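\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pur}{\mathrm{P}}
\newcommand{\Bur}{\mathrm{B}}
\newcommand{\Imax}{\mathrm{I}_{\max}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle#1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{One-shot position-based preparation of multipartite quantum states: A higher order convex split lemma and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entanglement assisted broadcast code of Anshu, Jain and Warsi rests on a covering step. The sender acts on entanglement shared separately with each receiver, so that one register of each receiver ends up in a prescribed joint state, which she purifies. Convex splitting does this with an error polynomially small in the number of registers. We show that the same entanglement permits a far smaller error, and we find the limits of this improvement.

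If receiver $v$ holds $n_v$ copies of $\sigma_v$, and all marginals of the target obey $\rho_S\preceq\bigotimes_{v\in S}\kappa_v\sigma_v$, then error $2\exp(-c/\sum_v\kappa_vn_v^{-1})$ is achievable in every dimension. For $k$ receivers with $\kappa_v=\kappa\ge8$ and error $\varepsilon\le1/4$, the worst-case number of copies per receiver is $\Theta(\kappa k\log\frac1\varepsilon)$. So the bound $O(\kappa\log\frac k\varepsilon)$ of the classical spread lemma fails for quantum states. For two receivers holding $n\ge m$ copies of the marginals of a state with max-information at most $\log K$, $K\ge4$, the worst-case value of $\log(1/\text{error})$ is $\min\{m,\sqrt{nm/K}\}$ up to a factor $O(\log n)$, once this minimum exceeds a constant. The square root is absent classically. We also obtain the exact error exponent of the two-receiver covering step at all positive rates with sum below the max-information. Finally, we reduce the overhead of this step in the one-shot Marton bound, for added error $\delta$, from $O(\log\frac1\delta)$ to $2\log\log\frac1\delta+O(1)$ bits.
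\end{abstract}

\section{Introduction}

Coding theorems for networks are assembled from two kinds of statement. A packing lemma says that a receiver can recognize the right candidate if there are not too many. A covering lemma says that a sender can find a suitable candidate if there are enough. Classically the two behave very differently. The packing error of a random code falls polynomially in the slack left in the number of candidates, while the covering error falls exponentially in it.

Anshu, Jain and Warsi \cite{AJW} built quantum network codes on the same plan, with position-based decoding for packing and the convex split lemma \cite{ADJ} for covering. For the broadcast channel they introduced a bipartite convex split lemma. In their framework both errors are polynomial. One may suspect that this is the price of keeping the covering step coherent, as it is in port-based teleportation \cite{IH,CLM}. We show that the price is much smaller when every party holds many registers, although it remains real.

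The covering step is the following task, which we call \emph{position-based preparation}. There are $k$ receivers. Receiver $v$ holds $n_v$ registers, called \emph{ports}, each in the state $\sigma_v$, and Alice holds their purifications. Alice acts on her side and obtains a \emph{position}, that is, one port of each receiver. These ports should be in a given state $\rho$, with the purification in her hands. We write $\err$ for the least achievable error in purified distance.

\head{Many receivers:} We measure the difficulty of a target by numbers $\kappa_v\ge1$ such that
\begin{equation}\label{eq:spread}
\rho_S\preceq\bigotimes_{v\in S}\kappa_v\sigma_v\qquad\text{for every }S\subseteq[k].
\end{equation}
Leaving aside the trivial case in which all $\kappa_v$ equal $1$, put
\begin{equation}\label{eq:par}
m=\min_vn_v,\qquad \eta=\sum_{v:\,\kappa_v>1}\frac{\kappa_v}{n_v},\qquad \Phi_m(x)=\min_{t\in\{1,\dots,m\}}(tx)^t .
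\end{equation}
Our main result determines the worst-case error up to universal constants.

\begin{theorem}\label{thm:main}
(a) Whenever \eqref{eq:spread} holds, $\err^2\le\Phi_m(800\eta)$.

(b) Suppose that $\eta\le1$ and that each $\kappa_v$ is either $1$ or at least $8$. Then there are states $\sigma_v$ and a pure state $\rho$ satisfying \eqref{eq:spread} for which $\err^2\ge\frac14\Phi_m(\eta/140)$.
\end{theorem}

The term $t=1$ has the order given by ordinary convex splitting. It is the only term when some party holds a single register, as the jammer does in the Gel'fand-Pinsker protocol of \cite{AJW}. In general, let $\bar\eta=\sum_v\kappa_v/n_v\ge\max\{\eta,1/m\}$. The choice $t=\lfloor1/(800e\bar\eta)\rfloor$ gives
\begin{equation}\label{eq:exp}
\err\le2\exp\Big(-\frac1{4400\,\bar\eta}\Big),
\end{equation}
the bound being trivial if this $t$ is zero.

For probability distributions and $\kappa_v=\kappa$, condition \eqref{eq:spread} is a form of the hypothesis of the spread lemma, which underlies the improved sunflower bounds and the fractional Kahn-Kalai theorem \cite{ALWZ,FKNP,Rao}. That lemma shows that $O(\kappa\log\frac k\varepsilon)$ samples per receiver contain a tuple in the support of $\rho$ with probability $1-\varepsilon$. For a pure quantum state, $1-\err^2$ is likewise the best probability that the selected ports lie in the support of $\rho$. Theorem \ref{thm:main} is thus a quantum spread lemma. For $\kappa\ge8$ and $\varepsilon\le1/4$, it requires $\Theta(\kappa k\log\frac1\varepsilon)$ ports per receiver in the worst case.

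\head{Outline of the protocol:} A convex split places $\rho$ at a random position and leaves the other ports in their product state. We change the state of these idle ports so as to cancel the error. Inclusion-exclusion over disjoint positions cancels it to order $t$, but prescribes operators for the idle ports that need not be positive. A dimension-free bound on high moments shows that they can be made positive at negligible cost. The resulting states are at most three times the product state, so an existing analysis of the decoder carries over.

\head{Two receivers:} In \cite{AJW}, Bob and Charlie hold $n\ge m$ copies of the marginals of $\rho_{PQ}$. Suppose that $\rho_{PQ}\preceq K\rho_P\otimes\rho_Q$ with $K\ge4$, and that $L=\min\{m,\sqrt{nm/K}\}\ge1$. Theorem \ref{thm:sqrt} places the worst-case error between $(2n)^{-80L}$ and $2e^{-L/8800}$. In contrast, classical mutual covering fails with probability $\exp(-\Omega(\min\{m,nm/K\}))$ \cite[Lemma 5]{LYV}. Theorem \ref{thm:any} shows that, for every fixed correlated state, error $\varepsilon\le1/4$ requires $nm=\Omega(\log^2\frac1\varepsilon)$ whatever pairwise entanglement is used. Theorem \ref{thm:exponent} gives the exact error exponent for i.i.d.\ targets, at all positive rates with sum below the max-information.

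\head{Quantum broadcast channel:} The sum rate in the one-shot Marton bound of \cite{AJW} pays for covering with a smooth max-information plus $\Theta(\log\frac1\delta)$ bits. Theorem \ref{thm:marton} replaces the latter by $2\log\log\frac1\delta+O(1)$. Our lower bounds concern position-based preparation. They are not converses for arbitrary broadcast codes.

\subsection*{Comparison to previous works}

Multipartite convex split lemmas appear in \cite{AJW,AJWSW,CGB,Sen}, and recent refinements of convex splitting in \cite{CGLQ,Wilde,Chi}. To our knowledge, these works all keep the idle ports in their product state. For a correlated bipartite state and copies of its marginals, every such mixture has error $\Omega(1/\sqrt{nm})$ (Lemma \ref{lem:old}). Hence no sharper analysis of it can give \eqref{eq:exp}. The multipartite exponents of Cheng, Gao and Berta \cite{CGB} use R\'enyi orders in $[1,2]$, whereas the exact exponent below uses all orders above $1$.

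Exponential decay by itself can be had by repeating a heralded protocol. Testing disjoint positions one at a time uses about $\prod_v\kappa_v$ ports of each receiver per success. Probabilistic port-based teleportation \cite{CLM} has a cost that grows with the dimension, and with EPR pairs it uses order $k^2$ ports per success even for qubits.

The closest classical work is that of Liu, Yassaee and Verd\'u \cite{LYV}, and Theorem \ref{thm:exponent} is a quantum counterpart of their exponent for joint distribution simulation. The order $k\log\frac1\varepsilon$ is the one Rossman obtained classically from Janson's inequality \cite{Rossman}, before \cite{ALWZ} improved it. A planted mixture, which is a classical convex split, is used to prove the spread lemma in \cite{MNSZ}.

Several of our tools have precedents. The inclusion-exclusion is related to the matching polynomial \cite{HL}. The moment bound treats first and last occurrences of a port as creation and annihilation, in the spirit of operator Khintchine inequalities \cite{Buchholz}. The phase argument in the converse is a relative of the no-programming theorem \cite{NC}. We also use a Jensen-type estimate for factors of polynomials, as in \cite{Mahler}, and the filter of Datta and Renner \cite{DR}. We prove the versions that we need.

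\section{Preliminaries}

All Hilbert spaces are finite dimensional, $[k]=\{1,\dots,k\}$, and $\log$ has base $2$. Subscripts on a state indicate marginals. Identity factors are omitted, and $\|\cdot\|$ is the operator norm or the Euclidean norm.

\begin{definition}
We use the following quantities, with the conventions of \cite{AJW}.
\begin{enumerate}
\item {\bf Fidelity and purified distance.} $\mathrm F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$ and $\Pur(\alpha,\beta)=\sqrt{1-\mathrm F(\alpha,\beta)^2}$. In $\Pur$, one argument may be subnormalized.
\item {\bf Bures distance.} For positive operators, $\Bur(\alpha,\beta)^2=\Tr\alpha+\Tr\beta-2\mathrm F(\alpha,\beta)$.
\item {\bf Max-information.} $\Imax(\rho)$ is the least $I$ with $\rho_{PQ}\preceq2^I\rho_P\otimes\rho_Q$.
\item {\bf Restricted smooth max-information.} $\bar{\mathrm I}^{\varepsilon,\delta}_{\max}(\rho)$ is the least $I$ for which some state $\rho'$ satisfies $\Pur(\rho',\rho)\le\varepsilon$, $\rho'\preceq2^I\rho_P\otimes\rho_Q$, $\rho'_P\preceq(1+\delta)\rho_P$ and $\rho'_Q\preceq(1+\delta)\rho_Q$.
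\item {\bf Hypothesis testing divergence.} $\mathrm D_{\mathrm H}^\varepsilon(\alpha\|\beta)$ is the maximum of $-\log\Tr\Lambda\beta$ over $0\preceq\Lambda\preceq1$ with $\Tr\Lambda\alpha\ge1-\varepsilon^2$.
\item {\bf Sandwiched R\'enyi divergence.} $\widetilde{\mathrm D}_a(\alpha\|\beta)=\frac1{a-1}\log\Tr(\beta^{\frac{1-a}{2a}}\alpha\beta^{\frac{1-a}{2a}})^a$ for $a>1$.
\end{enumerate}
\end{definition}

\begin{fact}[\cite{Tom}; {\cite[Lemma 1]{AJW}}]\label{f:pur}
The purified distance obeys the triangle inequality and does not increase under channels. For states $\alpha,\beta$ and $0\preceq\Lambda\preceq1$, we have $\|\alpha-\beta\|_1\le2\Pur(\alpha,\beta)$ and $|\sqrt{\Tr\Lambda\alpha}-\sqrt{\Tr\Lambda\beta}|\le\Pur(\alpha,\beta)$.
\end{fact}

\begin{fact}[Uhlmann's theorem \cite{Uhlmann}]\label{f:uhl}
Given purifications of positive operators $\alpha$ and $\beta$, the largest overlap attainable by an isometry between sufficiently large purifying registers is $\mathrm F(\alpha,\beta)$. Hence $\Bur$ is the least distance between purifications. It is a metric, and $\Bur(XX^\dagger,YY^\dagger)\le\|X-Y\|_2$.
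\end{fact}

\begin{fact}[Powers-St\o rmer inequality \cite{PS}]\label{f:ps}
For positive operators, $\Bur(\alpha,\beta)^2\le\|\sqrt\alpha-\sqrt\beta\|_2^2\le\|\alpha-\beta\|_1$.
\end{fact}

Since $1+h-2\sqrt h\,\mathrm F\ge1-\mathrm F^2$, any states $\alpha,\beta$ and any $h>0$ also satisfy
\begin{equation}\label{eq:norm}
\Pur(\alpha,\beta)\le\Bur(\alpha,h\beta).
\end{equation}

\begin{fact}[Position-based decoding \cite{AJW}]\label{f:pbd}
Suppose that $B$ and one of $M$ copies of the register $P$ are in the state $\alpha_{BP}$, and that the other copies are independently in the state $\alpha_P$. There is a measurement which identifies the correlated copy, whichever it is, with error probability at most $2\varepsilon^2+4M2^{-\mathrm D_{\mathrm H}^\varepsilon(\alpha_{BP}\|\alpha_B\otimes\alpha_P)}$.
\end{fact}

For a bipartite state $\rho$ and $x>0$, let $\Delta_\rho(x)$ be the minimum of $\Pur(\rho,\rho')$ over subnormalized states $\rho'\preceq x\rho_P\otimes\rho_Q$.

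\begin{fact}[Li, Yao and Hayashi {\cite[Theorem 1]{LYH}}]\label{f:lyh}
For $r<\Imax(\rho)$,
\[
\lim_{N\to\infty}-\frac1N\log\Delta_{\rho^{\otimes N}}(2^{Nr})=E_\rho(r):=\frac12\sup_{s>0}s\big(r-\widetilde{\mathrm D}_{1+s}(\rho\|\rho_P\otimes\rho_Q)\big).
\]
\end{fact}

The function $E_\rho$ is finite and convex on $(-\infty,\Imax(\rho))$, and therefore continuous there.

\section{Many receivers}

\subsection*{Description of task}

Let $\rho$ be a state on $P_1\cdots P_k$, with purification $\ket\psi_{FP_1\cdots P_k}$. Receiver $v$ holds $n_v$ ports, each a copy of the register $P_v$. A position is a tuple $\bj\in[n_1]\times\dots\times[n_k]$. We write $X_\bj$ for an operator $X$ placed on the ports of $\bj$.

\begin{definition}
Let $\omega$ be the joint state of all ports, and let Alice hold its purification. A protocol is an instrument applied by Alice, with a position $\bj$ as outcome and a register $F$ as output. Its error is the purified distance between $\psi$ and the state of $F$ and the selected ports, averaged over $\bj$. The infimum of the error is $\err(\rho,\omega)$.
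\end{definition}

Unless stated otherwise, $\omega=\bigotimes_v\sigma_v^{\otimes n_v}$. We write $\omega_{-\bj}$ for its marginal on the ports outside $\bj$. A \emph{split state} is a state $\sum_\bj p_\bj\,\rho_\bj\otimes\theta_\bj$, where $p$ is a probability distribution and $\theta_\bj$ is any state of the ports outside $\bj$.

\begin{lemma}\label{lem:op}
For every $\omega$, $\err(\rho,\omega)$ is the minimum of $\Pur(\omega,\tau)$ over split states $\tau$.
\end{lemma}
\begin{proof}
A split state $\tau$ is purified by $\sum_\bj\sqrt{p_\bj}\ket\bj\ket\psi_{F\bj}\ket{\theta_\bj}$. By Fact \ref{f:uhl}, Alice can bring the global state within purified distance $\Pur(\omega,\tau)$ of this vector. She then measures $\bj$.

Conversely, dilate a protocol of error $\varepsilon<1$ to an isometry, and let $\ket\Psi$ be the final global state. Its marginal on the ports is still $\omega$. The projector $\Pi=\sum_\bj\ketbra\bj\otimes\ketbra\psi_{F\bj}$ satisfies $\|\Pi\ket\Psi\|^2=1-\varepsilon^2$. After normalization, $\Pi\ket\Psi$ is at purified distance $\varepsilon$ from $\ket\Psi$, and its marginal on the ports is a split state.
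\end{proof}

\subsection*{An achievability protocol}

By Lemma \ref{lem:op}, the following statement implies Theorem \ref{thm:main}(a). The symbol $\E_\bj$ denotes the uniform average over positions.

\begin{theorem}[Higher order convex split lemma]\label{thm:split}
Assume \eqref{eq:spread}, and let $t\in[m]$. There are states $\theta_\bj\preceq3\omega_{-\bj}$ such that
\[
\Pur\big(\omega,\ \E_\bj\,\rho_\bj\otimes\theta_\bj\big)^2\le(800\,t\eta)^t .
\]
\end{theorem}

We may restrict $P_v$ to the support of $\sigma_v$. Write $\sigma_S=\bigotimes_{v\in S}\sigma_v$, $\kappa_S=\prod_{v\in S}\kappa_v$ and $V=\{v:\kappa_v>1\}$. Define
\[
f^S=\sigma_S^{-1/2}\rho_S\,\sigma_S^{-1/2},\qquad f=f^{[k]},\qquad g=1-f,\qquad\av X=\Tr\omega X .
\]
Then $0\preceq f^S\preceq\kappa_S$, with $f^\emptyset=1$. Moreover $f^{[k]\setminus V}=1$, because two states ordered by $\preceq$ are equal.

Call positions \emph{disjoint} if they have no port in common. Let $Y_0=1$, and for $s\in[m]$ let
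\[
Y_s=\E\,g_{\bj^1}\cdots g_{\bj^s},
\]
averaged over all sequences of $s$ pairwise disjoint positions. The factors in each product commute, so $Y_s$ is Hermitian. The main estimate is the following.

\begin{lemma}\label{lem:mom}
Let $s\in[m]$, let $p$ be a positive even integer, and put $N=ps$. If $N\eta\le1$, then $\av{Y_s^p}\le(4eN\eta)^{N/2}$.
\end{lemma}
\begin{proof}
We have $\av{Y_s^p}=\E\av{g_{\bj^1}\cdots g_{\bj^N}}$. The $k$ coordinates of this random sequence are independent. In each coordinate, the indices come in $p$ independent groups, each consisting of $s$ draws without replacement.

\head{A fixed sequence:} Let $S_q^-$ be the set of $v$ for which the port $(v,j^q_v)$ occurs earlier in the sequence, and $S_q^+$ the set of $v$ for which it occurs later. Put $c_v=N-|\{j_v^1,\dots,j_v^N\}|$. Then $v$ belongs to exactly $c_v$ of the sets $S_q^-$, and to exactly $c_v$ of the sets $S_q^+$.

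Purify each port separately, and let $\ket\Omega$ be the product of these purifications. Associate with each port the rank-one projector onto its purification. For a given position, let $\pi(S)$ be the product of the projectors of its ports with $v\notin S$. Cyclicity of the partial trace on these ports gives
\begin{equation}\label{eq:compress}
\pi(S)f\pi(S)=f^S\otimes\pi(S).
\end{equation}
Since $f$ is positive, $\|f^{1/2}\pi(S)\|\le\sqrt{\kappa_S}$. Consequently
\begin{equation}\label{eq:factor}
\|\pi(S)\,g\,\pi(S')\|\le1+\sqrt{\kappa_S\kappa_{S'}}\le2\sqrt{\kappa_S\kappa_{S'}} .
\end{equation}
If neither $S$ nor $S'$ meets $V$, then $\pi(S)g\pi(S')=0$. Indeed, both projectors then contain $\pi([k]\setminus V)$ as a factor, and this factor compresses $g$ to zero by \eqref{eq:compress}.

In $\langle\Omega|g_{\bj^1}\cdots g_{\bj^N}\ket\Omega$, insert the projector of each occurring port just before its first occurrence and just after its last. This does not change the value, since each projector can be commuted to the end of the product, where it fixes $\Omega$. The $q$-th factor becomes $\pi(S_q^-)g_{\bj^q}\pi(S_q^+)$. By \eqref{eq:factor}, the absolute value is at most $2^N\prod_{v\in V}\kappa_v^{c_v}$. It is zero unless every $S_q^-\cup S_q^+$ meets $V$, which forces $2\sum_{v\in V}c_v\ge N$. Thus, for every $z\ge1$,
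\begin{equation}\label{eq:word}
|\av{g_{\bj^1}\cdots g_{\bj^N}}|\le2^Nz^{-N/2}\prod_{v\in V}(z\kappa_v)^{c_v}.
\end{equation}

\head{Averaging:} Condition on the first $q-1$ draws in coordinate $v$. Suppose that they contain $u$ distinct indices, of which $u'$ have been drawn in the current group. The next draw repeats an index with probability $(u-u')/(n_v-u')\le u/n_v\le(q-1)/n_v$. Therefore
\[
\E(z\kappa_v)^{c_v}\le\prod_{q=1}^N\Big(1+\frac{z\kappa_v(q-1)}{n_v}\Big)\le\exp\Big(\frac{z\kappa_vN^2}{2n_v}\Big).
\]
By independence of the coordinates, the average of \eqref{eq:word} is at most $2^Nz^{-N/2}e^{z\eta N^2/2}$. Take $z=1/(N\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
Put $x=800t\eta$. If $x\ge1$, take $\theta_\bj=\omega_{-\bj}$. Now assume $x<1$.

\head{Cancelling the error:} For $0\le s<t$, define $Y_s^\bj$ like $Y_s$, but using only ports outside $\bj$. By symmetry $\E_\bj Y_s^\bj=Y_s$. Hence $Y_{s+1}=\E_\bj\,g_\bj Y_s^\bj=Y_s-\E_\bj\,f_\bj Y_s^\bj$. Summing over $s$ gives
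\begin{equation}\label{eq:tel}
1-Y_t=\E_\bj\,f_\bj\Big(1+\sum_{s=1}^{t-1}Y_s^\bj\Big).
\end{equation}
Lemma \ref{lem:mom} with $p=2$ bounds the remainder:
\begin{equation}\label{eq:rem}
\av{Y_t^2}\le(8et\eta)^t\le x^t/36 .
\end{equation}

\head{Restoring positivity:} For $1\le s<t$, obtain $Z_s^\bj$ from $Y_s^\bj$ by setting to zero all eigenvalues of modulus greater than $3^{-s}$. Take $p=2\lceil t/s\rceil$, so that $N=ps\in[2t,4t]$. Here all $n_v\ge t\ge2$, so deleting one port of each receiver at most doubles $\eta$. Since $2N\eta\le1$, Lemma \ref{lem:mom} applies to $Y_s^\bj$. Using $288e<800$, we get
\begin{equation}\label{eq:cut}
\av{|Y_s^\bj-Z_s^\bj|}\le3^{s(p-1)}\av{(Y_s^\bj)^p}\le3^{-s}(72eN\eta)^{N/2}\le3^{-s}x^t .
\end{equation}
The operator $H_\bj=1+\sum_{s=1}^{t-1}Z_s^\bj$ acts outside $\bj$ and satisfies $\frac12\preceq H_\bj\preceq\frac32$. By symmetry, $h=\av{H_\bj}$ does not depend on $\bj$. Define
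\[
\theta_\bj=h^{-1}\omega_{-\bj}^{1/2}H_\bj\,\omega_{-\bj}^{1/2},\qquad\tau=\E_\bj\,\rho_\bj\otimes\theta_\bj .
\]
These are states, and $\theta_\bj\preceq3\omega_{-\bj}$.

\head{Error analysis:} Every Hermitian $X$ satisfies $\|\omega^{1/2}X\omega^{1/2}\|_1\le\av{|X|}$, as one sees by separating its positive and negative parts. If $X$ acts outside $\bj$, the same bound holds for
$\omega^{1/2}f_\bj X\omega^{1/2}=\rho_\bj\otimes\omega_{-\bj}^{1/2}X\omega_{-\bj}^{1/2}$.
So \eqref{eq:tel} and \eqref{eq:cut} give
\[
\|h\tau-\omega^{1/2}(1-Y_t)\omega^{1/2}\|_1\le x^t/2 .
\]
Let $\xi=\omega^{1/2}(1-Y_t)_+\omega^{1/2}$, where $(\cdot)_+$ is the positive part. For real $y$,
\[
0\le(1-y)_+-(1-y)\le y^2/4,\qquad\big|1-\sqrt{(1-y)_+}\big|\le|y| .
\]
The first inequality, \eqref{eq:rem} and Fact \ref{f:ps} give $\Bur(\xi,h\tau)^2\le(\frac12+\frac1{144})x^t$. The second inequality and Fact \ref{f:uhl} give
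\[
\Bur(\omega,\xi)^2\le\big\|\omega^{1/2}\big(1-\sqrt{(1-Y_t)_+}\big)\big\|_2^2\le\av{Y_t^2}\le x^t/36 .
\]
By \eqref{eq:norm} and the triangle inequality, $\Pur(\omega,\tau)\le(\frac16+\frac{\sqrt{73}}{12})x^{t/2}\le x^{t/2}$.
\end{proof}

\subsection*{A converse bound}

A receiver who treats all his ports alike need not know which one is selected. This gives a test that applies to every split state.

\begin{lemma}\label{lem:wit}
Let $X_v$ be operators on $P_v$ with $\|X_v\|\le1$ and $\Tr\rho(X_1\otimes\dots\otimes X_k)=0$. Then, for every $\omega$,
\[
2\err(\rho,\omega)\ge\Big|\Tr\Big(\omega\bigotimes_vX_v^{\otimes n_v}\Big)\Big| .
\]
\end{lemma}
\begin{proof}
The contraction $\bigotimes_vX_v^{\otimes n_v}$ has expectation zero in each state $\rho_\bj\otimes\theta_\bj$. Apply Lemma \ref{lem:op} and Fact \ref{f:pur}.
\end{proof}

We use the GHZ state $(\ket{0\cdots0}+\ket{1\cdots1})/\sqrt2$. Let $U(\phi)$ multiply $\ket0$ by $e^{i\phi}$, multiply $\ket1$ by $e^{-i\phi}$, and fix all other basis vectors. The expectation of $\bigotimes_vU(\phi_v)$ in the GHZ state is $\cos\sum_v\phi_v$. It vanishes when the angles sum to $\pi/2$.

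\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
For $v\in V$, let $\sigma_v=\operatorname{diag}(2/\kappa_v,2/\kappa_v,1-4/\kappa_v)$. Given $\phi>0$, let $\phi_v=\phi\kappa_v/(n_v\eta)$. These angles sum to $\phi$. Since $\kappa_v\ge8$, for $\phi\le\pi/2$ we have
\[
\Tr\sigma_vU(\phi_v)=1-\frac4{\kappa_v}(1-\cos\phi_v)\ge e^{-4\phi_v^2/\kappa_v},
\]
where we used $1-y\ge e^{-2y}$ on $[0,\frac12]$. Therefore
\begin{equation}\label{eq:phase}
\prod_{v\in V}\big(\Tr\sigma_vU(\phi_v)\big)^{n_v}\ge e^{-4\phi^2/\eta}.
\end{equation}

Suppose first that $m\eta\ge8$. Let $\rho$ be the GHZ state on $V$, and let the other registers be one-dimensional. Condition \eqref{eq:spread} holds because $\kappa_v\sigma_v$ dominates twice the projector onto the span of $\ket0,\ket1$. Lemma \ref{lem:wit} and \eqref{eq:phase} with $\phi=\pi/2$ give
\begin{equation}\label{eq:low}
4\err^2\ge e^{-20/\eta}.
\end{equation}
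The integer $t=\lfloor8/\eta\rfloor$ lies in $[7/\eta,m]$, so $\Phi_m(\eta/140)\le(8/140)^{7/\eta}\le e^{-20/\eta}$.

Now suppose that $m\eta<8$. A receiver $u$ with $n_u=m$ then has $\kappa_u=1$. Give $u$ a qubit with $\sigma_u$ maximally mixed, and let $\rho$ be the GHZ state on $V\cup\{u\}$. The remaining registers are one-dimensional. If $S$ meets $V$, then $\kappa_S\sigma_S$ dominates the projector onto the qubit subspace supporting $\rho_S$. Otherwise $\rho_S=\sigma_S$. So \eqref{eq:spread} holds. Take $\phi^2=m\eta/8<1$ and $\phi_u=\pi/2-\phi$. Then $\Tr\sigma_uU(\phi_u)=\sin\phi$ and $\sin^2\phi\ge0.7\phi^2$. Hence
\[
4\err^2\ge(\sin\phi)^{2m}e^{-8\phi^2/\eta}\ge\Big(\frac{0.7\,m\eta}{8e}\Big)^m\ge\Phi_m(\eta/140).\qedhere
\]
\end{proof}

The proof of \eqref{eq:low} did not use $\eta\le1$. With \eqref{eq:exp}, it gives the order $\kappa k\log\frac1\varepsilon$ stated in the introduction. The same order holds for maximally entangled ports.

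\begin{corollary}
Let $d,k\ge2$, and let Alice share $n$ maximally entangled states of local dimension $d$ with each of $k$ receivers. Then
\[
\tfrac12e^{-5n/(dk)}\le\sup_\rho\err(\rho,\omega)\le2e^{-n/(4400dk)},
\]
where $\rho$ ranges over states of $k$ qudits. So $\Theta(dk\log\frac1\varepsilon)$ such ports per receiver are necessary and sufficient for worst-case error $\varepsilon\le1/4$.
\end{corollary}
\begin{proof}
Every state satisfies \eqref{eq:spread} with $\kappa_v=d$, so \eqref{eq:exp} gives the upper bound. For the GHZ state, take all angles equal to $\phi=\pi/(2k)$. Lemma \ref{lem:wit} gives $2\err\ge(1-\frac2d(1-\cos\phi))^{nk}\ge e^{-2nk\phi^2/d}\ge e^{-5n/(dk)}$.
\end{proof}

No other pairwise entanglement restores the classical order $\log k$. Suppose only that $\omega$ is a product across the receivers, each holding $n\le k$ ports. All eigenvalues of $U(\frac\pi{2k})^{\otimes n}$ have real part at least $\cos\frac{\pi n}{2k}$. For the GHZ state this gives $2\err\ge\cos^k\frac{\pi n}{2k}\ge1-\frac{\pi^2n^2}{8k}$, so error $1/4$ requires $n=\Omega(\sqrt k)$.

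\section{Two receivers}

\subsection*{Description of task}

Bob holds $n$ ports $P$ and Charlie holds $m$ ports $Q$. The setting of the bipartite convex split lemma is
\[
\err_{n,m}(\rho):=\err(\rho_{PQ},\,\rho_P^{\otimes n}\otimes\rho_Q^{\otimes m}).
\]
If $\rho$ is not a product state, there are projectors $\Pi$ on $P$ and $\Gamma$ on $Q$ with
\begin{equation}\label{eq:cov}
\gamma:=\Tr\rho(\Pi\otimes\Gamma)-ab>0,\qquad a:=\Tr\rho_P\Pi\ge\tfrac12,\qquad b:=\Tr\rho_Q\Gamma .
\end{equation}
Indeed, tensor products of projectors span all operators, so some covariance is nonzero. The two inequalities are then arranged by taking complements. We first check that the idle ports have to be changed.

\begin{lemma}\label{lem:old}
Assume \eqref{eq:cov}, and let $\omega=\rho_P^{\otimes n}\otimes\rho_Q^{\otimes m}$. For every distribution $p$,
\[
\Pur\Big(\omega,\sum_\bj p_\bj\,\rho_\bj\otimes\omega_{-\bj}\Big)\ge\frac\gamma{3\sqrt{nm}} .
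\]
\end{lemma}
\begin{proof}
Let $X=e^{i\Pi/\sqrt n}$ and $Y=e^{i\Gamma/\sqrt m}$. The expectations of $X^{\otimes n}\otimes Y^{\otimes m}$ in the two states differ by
\[
\gamma(e^{i/\sqrt n}-1)(e^{i/\sqrt m}-1)(\Tr\rho_PX)^{n-1}(\Tr\rho_QY)^{m-1}.
\]
We have $|e^{i/\sqrt n}-1|\ge0.95/\sqrt n$ and $|\Tr\rho_PX|^{n-1}\ge\cos^n\frac1{2\sqrt n}\ge\frac78$, and similarly for $Y$. Apply Fact \ref{f:pur}.
\end{proof}

\subsection*{A converse for arbitrary pairwise entanglement}

\begin{theorem}\label{thm:any}
Assume \eqref{eq:cov}. Let $n\ge m$, and let $\omega=\omega_{P^n}\otimes\omega_{Q^m}$ for arbitrary states of Bob's and Charlie's ports. Then
\[
2\err(\rho,\omega)\ge\Big(\frac{\gamma m}{161\,n}\Big)^m .
\]
In particular, error at most $\varepsilon\le\frac12$ requires $nm\ge\frac\gamma{161}\ln^2\frac1{2\varepsilon}$.
\end{theorem}
\begin{proof}
For complex $z$, define $X(z)=1-\Pi+z\Pi$ and
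\[
h_0(z)=\Tr\rho\big(X(z)\otimes(1-\Gamma)\big),\qquad h_1(z)=\Tr\rho\big(X(z)\otimes\Gamma\big),
\]
and put $Y(z)=h_1(z)(1-\Gamma)-h_0(z)\Gamma$. Then $\Tr\rho(X(z)\otimes Y(z))=0$, and both operators are contractions for $|z|\le1$. The polynomials
\[
u(z)=\Tr\omega_{P^n}X(z)^{\otimes n},\qquad w(z)=\Tr\omega_{Q^m}Y(z)^{\otimes m}
\]
have degrees at most $n$ and $m$. By Lemma \ref{lem:wit}, $|uw|\le2\err$ on the closed unit disc.

Neither factor is small everywhere. We have $u(1)=1$. At $z_0=1-1/a\in[-1,0]$ we have $h_1(z_0)=-h_0(z_0)=-\gamma/a$. So $Y(z_0)$ is the scalar $-\gamma/a$, and $|w(z_0)|\ge\gamma^m$. Writing $w(z)=\alpha\prod_{i=1}^l(z-z_i)$ with $l\le m$, we obtain $|\alpha|\prod_i(1+|z_i|)\ge\gamma^m$.

Let $R$ be uniform on $[1,1+m/n]$. For every $r\ge0$,
\[
\E\ln\frac{|R-r|}{1+r}\ge\ln\frac m{8en}.
\]
For $r\le3$, this holds because $\E\ln|R-r|$ is smallest when $r$ is the midpoint of the interval, where it equals $\ln\frac m{2en}$. For $r\ge3$, the ratio is always at least $1/4$. Summing over $r=|z_i|$, we find one radius $R\in[1,1+m/n]$ such that $|w(z)|\ge(\gamma m/(8en))^m$ on the whole circle $|z|=R$.

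The polynomial $uw$ has degree at most $2n$. The maximum principle for $z^{2n}(uw)(1/z)$ gives $|uw|\le2R^{2n}\err\le2e^{2m}\err$ on that circle. The maximum principle for $u$ now yields
\[
1=u(1)\le2\err\cdot\Big(\frac{8e^3n}{\gamma m}\Big)^m .
\]
Since $8e^3<161$, the first claim follows. The second follows by taking logarithms and using $\ln y\le\sqrt y$.
\end{proof}

\subsection*{A square root law}

\begin{theorem}\label{thm:sqrt}
Let $K\ge4$ and $n\ge m$, and suppose that $L=\min\{m,\sqrt{nm/K}\}\ge1$. Then
\[
(2n)^{-80L}\le\sup_{\rho:\ \Imax(\rho)\le\log K}\err_{n,m}(\rho)\le2e^{-L/8800}.
\]
The lower bound already holds for a pure state of two qubits.
\end{theorem}
\begin{proof}
The numbers $\kappa_1=n/L$ and $\kappa_2=m/L$ are at least $1$, and their product is at least $K$. So \eqref{eq:spread} holds with $\sigma_1=\rho_P$ and $\sigma_2=\rho_Q$. The upper bound is \eqref{eq:exp} with $\bar\eta=2/L$.

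For the lower bound, put $D=K-3\ge K/4$. If $n>Dm/4$, then $m\le4L$. An EPR pair has $\Imax=2$ and satisfies \eqref{eq:cov} with $\gamma=1/4$. Theorem \ref{thm:any} gives $\err\ge\frac12(644n)^{-m}\ge(2n)^{-44L}$.

Assume now that $n\le Dm/4$, so that $D\ge4$. Let $\rho$ be the pure state
\[
(\sqrt D\ket{00}+\ket{11})/\sqrt{D+1}.
\]
It has $2^{\Imax(\rho)}=\Tr\rho(\rho_P\otimes\rho_Q)^{-1}=(D+1)^2/D\le K$. Put
\[
\lambda=\sqrt{nm/D}\in[L,2L],\qquad z=\sqrt{Dm/n}\in[2,\sqrt D],
\]
and choose an odd integer $\ell\in[9\lambda,11\lambda]$. Measure all ports in the standard basis, and let $i$ and $j$ be the numbers of ones found by Bob and Charlie. We compare the expectations of
\[
W(i,j)=\begin{cases}z^{i-j}(-D)^j&\text{if }j\le\ell\text{ and }i-j\le\ell,\\0&\text{otherwise.}\end{cases}
\]
Note that $|W|\le D^{3\ell/2}$.

\head{Split states:} In a split state, $(i,j)=(i',j')+(\beta,\beta)$. Here $(i',j')$ counts the ones in the idle ports, and $\beta$ is an independent bit equal to $1$ with probability $1/(D+1)$. The expression $DW(i',j')+W(i'+1,j'+1)$ vanishes when $j'\ne\ell$. When $j'=\ell$ it is nonpositive, because $\ell$ is odd. Hence $\E W\le0$.

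\head{The product state:} Here $(i,j)$ has probability $(1+1/D)^{-n-m}\binom ni\binom mjD^{-i-j}$. Since $z/D=\lambda/n$ and $1/z=\lambda/m$,
\[
\E W=(1+1/D)^{-n-m}\sum_{j\le\ell,\ i-j\le\ell}\binom ni\binom mj\Big(\frac\lambda n\Big)^i\Big(-\frac\lambda m\Big)^j .
\]
The prefactor is at least $e^{-2n/D}=e^{-2\lambda/z}\ge e^{-\lambda}$. Since $\lambda/m\le\frac12$, the unrestricted sum is
\[
(1+\lambda/n)^n(1-\lambda/m)^m\ge e^{-2\lambda}.
\]
Every omitted term has $i+j>\ell$. As $\lambda\ge1$, their total absolute value is at most
\[
\sum_{r>\ell}\frac{(2\lambda)^r}{r!}\le e^{2e\lambda-\ell}\le e^{-3.5\lambda}\le\tfrac12e^{-2\lambda}.
\]
Hence $\E W\ge\frac12e^{-3\lambda}$.

\medskip
Lemma \ref{lem:op} and Fact \ref{f:pur} now give $\err_{n,m}(\rho)\ge\frac14e^{-3\lambda}D^{-16.5\lambda}\ge D^{-20\lambda}$, where we used $D\ge4$ and $\lambda\ge1$. Finally, $D\le K\le nm\le n^2$ and $\lambda\le2L$.
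\end{proof}

For a fixed correlated state, the upper bound and Theorem \ref{thm:any} show that the least value of $\log n+\log m$ giving error $\varepsilon\to0$ is $2\log\log\frac1\varepsilon+O_\rho(1)$. This holds both for copies of the marginals and for arbitrary pairwise entanglement.

\section{Quantum broadcast channel}

\subsection*{Description of task}

Alice uses a channel $\mathcal N_{F\to BC}$ once, to send one of $2^{R_1}$ messages to Bob and one of $2^{R_2}$ messages to Charlie. She shares entanglement separately with each of them. As in \cite{AJW}, an $(R_1,R_2,\varepsilon)$ code has error probability at most $\varepsilon^2$ for every pair of messages.

\subsection*{One-shot Marton inner bound}

\begin{theorem}\label{thm:marton}
Let $\varepsilon\in(0,1)$ and $\delta\in(0,\frac12]$. Let $\psi_{FPQ}$ be a state and $\alpha=\mathcal N(\psi)$. Put $t=\lceil\log\frac1\delta\rceil$ and $T=6400t$. Suppose that the integers $n,m\ge2T$ satisfy
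\begin{align*}
\log n+\log m&\ge\bar{\mathrm I}_{\max}^{\varepsilon,1}(\psi_{PQ})+2\log T,\\
R_1+\log n&\le\mathrm D_{\mathrm H}^\varepsilon(\alpha_{BP}\|\alpha_B\otimes\alpha_P)-2\log\tfrac1\delta,\\
R_2+\log m&\le\mathrm D_{\mathrm H}^\varepsilon(\alpha_{CQ}\|\alpha_C\otimes\alpha_Q)-2\log\tfrac1\delta .
\end{align*}
Then there is an $(R_1,R_2,5\varepsilon+6\delta)$ code.
\end{theorem}
\begin{proof}
We use the code of \cite{AJW} with a new encoding isometry. Bob has a block of $n$ copies of $\psi_P$ for each of his messages. Charlie has a block of $m$ copies of $\psi_Q$ for each of his. Alice holds all purifications.

\head{Encoding:} Consider the two blocks named by the messages, and let $\rho'$ attain $\bar{\mathrm I}_{\max}^{\varepsilon,1}(\psi_{PQ})$. It satisfies \eqref{eq:spread} with $\sigma_1=\psi_P$, $\sigma_2=\psi_Q$, $\kappa_1=n/T$ and $\kappa_2=m/T$. Here $800t\eta=\frac14$, so Theorem \ref{thm:split} gives states $\theta_\bj\preceq3\omega_{-\bj}$ with error at most $2^{-t}\le\delta$. Replacing $\rho'$ by $\psi_{PQ}$ adds at most $\varepsilon$, because $X\mapsto\E_\bj X_\bj\otimes\theta_\bj$ is a channel. By Fact \ref{f:uhl}, Alice can therefore bring $F$ and these blocks within purified distance $\varepsilon+\delta$ of
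\begin{equation}\label{eq:ideal}
\E_\bj\,\psi_{F\bj}\otimes\theta_\bj\preceq3\,\E_\bj\,\psi_{F\bj}\otimes\omega_{-\bj}.
\end{equation}
She sends $F$ through the channel.

\head{Decoding:} Each receiver applies Fact \ref{f:pbd} to all his ports, and outputs the block containing the port found.

\head{Probability of error:} On each state $\psi_{F\bj}\otimes\omega_{-\bj}$, each receiver errs with probability at most $2\varepsilon^2+4\delta^2$. On the left side of \eqref{eq:ideal}, the total error probability is thus at most $12\varepsilon^2+24\delta^2$. By Fact \ref{f:pur}, the actual error probability is at most $(\sqrt{12\varepsilon^2+24\delta^2}+\varepsilon+\delta)^2\le(5\varepsilon+6\delta)^2$.
\end{proof}

\section{Asymptotic limit of the bounds}

Theorem \ref{thm:sqrt} determines the doubly exponential rate of the worst-case error. Let $n=\lceil2^{Nr_1}\rceil$, $m=\lceil2^{Nr_2}\rceil$ and $K=2^{Nr}$, with $r_1,r_2,r>0$ and $r_1+r_2>r$. Then
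\[
\lim_{N\to\infty}\frac1N\log\log\frac1{\sup_{\Imax(\rho)\le Nr}\err_{n,m}(\rho)}=\min\Big\{r_1,\ r_2,\ \frac{r_1+r_2-r}2\Big\}.
\]
The classical bound of \cite{LYV} has $r_1+r_2-r$ in the last place.

Below the max-information, the target must be smoothed. The next lemma shows that smoothing accounts for essentially all of the error.

\begin{lemma}\label{lem:smooth}
Let $C=51200$, let $t$ be a positive integer, and let $n,m\ge Ct$. Every state $\rho_{PQ}$ satisfies
\[
\Delta_\rho(nm)\le\err_{n,m}(\rho)\le12\,\Delta_\rho\Big(\frac{nm}{(Ct)^2}\Big)+2^{-t}.
\]
\end{lemma}
\begin{proof}
Each of Alice's $nm$ outcomes leaves the ports in a subnormalized state dominated by $\omega$. So the average state of the selected ports is dominated by $nm\,\rho_P\otimes\rho_Q$. This proves the lower bound.

For the upper bound, put $x=nm/(Ct)^2$ and $\Delta=\Delta_\rho(x)$, and let $\rho'$ attain $\Delta$. We may assume that $\Delta\le\frac1{12}$ and that $\rho_P,\rho_Q$ are invertible. By Fact \ref{f:uhl}, there are purifications of $\rho,\rho'$ with $\|\ket{\psi'}-\ket\psi\|^2\le2\Delta^2$. Let $\nu$ be the marginal on $PQ$ of the vector $\ket{\psi'}-\ket\psi$. Then $\rho'\preceq2(\rho+\nu)$ and $\Tr\nu\le2\Delta^2$.

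Following \cite{DR}, consider the contraction $G_P=\rho_P^{1/2}(\rho_P+\nu_P)^{-1/2}$. It satisfies $G_P\rho_PG_P^\dagger\preceq\rho_P$ and $G_P\rho'_PG_P^\dagger\preceq2\rho_P$. By Fact \ref{f:ps},
\[
\|(1-G_P)\ket{\psi'}\|^2\le2\|(1-G_P)\sqrt{\rho_P+\nu_P}\|_2^2=2\|\sqrt{\rho_P+\nu_P}-\sqrt{\rho_P}\|_2^2\le4\Delta^2 .
\]
Define $G_Q$ in the same way. The vector $(G_P\otimes G_Q)\ket{\psi'}$ is within $(4+\sqrt2)\Delta\le6\Delta$ of $\ket\psi$, so its norm is at least $\frac12$. Let $\hat\rho$ be its normalized marginal on $PQ$. A contraction on one register can only decrease the marginal on the other. Using this and \eqref{eq:norm}, we get
\[
\Pur(\hat\rho,\rho)\le6\Delta,\qquad\hat\rho\preceq4x\rho_P\otimes\rho_Q,\qquad\hat\rho_P\preceq8\rho_P,\qquad\hat\rho_Q\preceq8\rho_Q .
\]
Thus $\hat\rho$ satisfies \eqref{eq:spread} with $\sigma_1=\rho_P$, $\sigma_2=\rho_Q$, $\kappa_1=8n/(Ct)$ and $\kappa_2=8m/(Ct)$. Again $800t\eta=\frac14$. Apply Theorem \ref{thm:split}, replace $\hat\rho$ by $\rho$ in the resulting split state, and use Lemma \ref{lem:op}.
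\end{proof}

\begin{theorem}\label{thm:exponent}
Let $r_1,r_2>0$ with $r_1+r_2<\Imax(\rho)$, and let $n=\lceil2^{Nr_1}\rceil$ and $m=\lceil2^{Nr_2}\rceil$. Then
\[
\lim_{N\to\infty}-\frac1N\log\err_{n,m}(\rho^{\otimes N})=\frac12\sup_{s>0}s\big(r_1+r_2-\widetilde{\mathrm D}_{1+s}(\rho_{PQ}\|\rho_P\otimes\rho_Q)\big).
\]
\end{theorem}
\begin{proof}
For large $N$, Lemma \ref{lem:smooth} applies with $t=N^2$. The term $2^{-t}$ is superexponentially small, and both arguments of $\Delta_{\rho^{\otimes N}}$ are $2^{N(r_1+r_2)+o(N)}$. The claim follows from Fact \ref{f:lyh}, the monotonicity of $\Delta_{\rho^{\otimes N}}$ and the continuity of $E_\rho$.
\end{proof}

\subsection*{Conclusion}

The polynomial error of multipartite convex splitting comes from leaving the idle ports unchanged. When every party holds many ports, it can be replaced by the exponential bound \eqref{eq:exp}, with the same entanglement and the same decoders. Two differences from classical covering remain in the worst case: the number of ports per receiver grows linearly with the number of receivers, and for two receivers the slack $nm/K$ enters the exponent through its square root.

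We have not closed the logarithmic gap in the exponent of Theorem \ref{thm:sqrt}. Nor have we determined the optimal error for many receivers with arbitrary pairwise entanglement. The encoder comes from Uhlmann's theorem, and we make no claim about its circuit size.

\end{document}
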